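\documentclass[journal,onecolumn,a4paper]{IEEEtran}

\usepackage{amssymb,amsthm}
\usepackage[cmex10]{amsmath}
\usepackage{booktabs}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}

\newcommand{\utag}[2]{\mathop{#2}\limits^{\text{(#1)}}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Pb}[1]{\Pr\left(#1\right)}
\DeclareMathOperator*{\essinf}{ess\,inf}

\begin{document}

\title{ON-OFF Privacy Beyond Markov Requests:\\ Optimal Rates and the Size of the Window}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study ON-OFF privacy for past and future requests. A user repeatedly retrieves a message from one of $N$ sources and knows the next $\omega$ requests in advance. The server must learn nothing about future requests, or about past requests made while privacy was ON. For first-order Markov requests, the optimal download rates are known, and $\omega=1$ attains them.

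In this paper, we remove the Markov assumption. For every request process, every $N$ and every window, we characterize the best rate at each given time. Under a linear independence condition, we construct one scheme that attains these rates at all times, which determines the whole achievable region. This covers every process when the window is unlimited, and every Markov chain of order at most $\omega$. We then ask how large the window must be. For hidden Markov requests with $d$ states, a window of size $2^d-d-1$ gives the same best rate at each time as any larger finite window. This bound is tight up to a factor $O(\sqrt d)$ when $N$ is unrestricted. Already for $N=2$, there are such processes for which the best rate at a particular time jumps from almost $1/2$ to almost $1$ at a window of size $2^{(1-o(1))d}$.
\end{abstract}

\section{Introduction}
\label{introduction}

A user who wants to hide a request perfectly from a single server must download the whole database \cite{Chor_1995}. It is therefore natural to ask for privacy only for the requests that need it. The difficulty is that requests are correlated, so a request made in the open says something about the hidden ones.

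Naim, Ye and El Rouayheb \cite{Naim_2019} formalized this as the ON-OFF privacy problem; see also \cite{Ye_IT}. In \cite{Ye_2019}, the same authors required that all future requests be protected as well, and let the user see the requests in a window of size $\omega\geq 1$ into the future. They found the achievable rate region for $N=2$ sources and first-order Markov requests, and observed that it does not depend on $\omega$. For first-order Markov requests and general $N$, they later characterized the optimal rate by a linear program, and gave efficiently computable bounds on it \cite{Ye_TIFS}.

Real requests have longer memory. The next video that a user watches may depend on several earlier ones, or on an interest that changes slowly and is never observed directly. This changes the problem. For a first-order chain, the next request separates the past from the rest of the future, so the user sees everything that has to be protected. In general, the user must also protect requests that lie beyond the window. The same feature distinguishes our problem from the related work on hiding genotypes \cite{Ye_geno} and on redacting Markov data \cite{Ye_SST}, where the mechanism knows the sensitive values. Protecting an unobserved variable in a single round has been studied as perfect privacy \cite{Calmon_2015,Rassouli_2021} and as latent-variable private information retrieval \cite{Samy_2020}.

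In this paper, we keep the model and the privacy constraint of \cite{Ye_2019}, and allow any request process and any window $\omega\in\{0,1,\ldots,\infty\}$. Our scheme hides, together with the protected requests that the user knows, the user's prediction of all later requests. It achieves the whole region whenever the possible predictions are linearly independent, in a sense made precise below (Theorem~\ref{thm:region}). This contains the exact characterizations of \cite{Ye_2019,Ye_TIFS}. Without the condition, the rates at different times can conflict, but we still determine the best rate at each given time (Theorem~\ref{thm:single}).

Our principal results concern the window. For hidden Markov requests with $d$ states, the best rate at each time is the same for all finite windows of size at least $2^d-d-1$ (Theorem~\ref{thm:window}). For $d=2$ this size is one, as in \cite{Ye_2019}. The exponential growth is necessary. The bound is tight up to a factor $O(\sqrt d)$ if the number of sources is unrestricted, and its base $2$ cannot be lowered even for two sources (Theorem~\ref{thm:tight}).

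\section{Problem Formulation}
\label{sec:formulation}

We use the model of \cite{Ye_2019}. A server holds sources indexed by $\cN=\{1,\ldots,N\}$. At time $t\in\mathbb{N}=\{0,1,\ldots\}$, source $x$ produces a message $W_{x,t}$, and all messages are independent and uniform on $\{0,1\}^L$. The user wants $W_{X_t,t}$. The requests $\{X_t:t\geq0\}$ form an arbitrary $\cN$-valued process, whose law is known to both parties. When $N=2$ we call the sources $A$ and $B$. We write $[t]=\{0,\ldots,t\}$ and $X_{>t}=(X_{t+1},X_{t+2},\ldots)$.

The privacy modes $F_t\in\{\text{ON},\text{OFF}\}$ are public and independent of everything else, so we treat them as a fixed sequence. Our schemes use only $F_{[t]}$ at time $t$. The requests, the messages and the local random variables $S_0,S_1,\ldots$ are mutually independent.

Given a window size $\omega\in\mathbb{N}\cup\{\infty\}$, the query and the answer at time $t$ are
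\[
Q_t=\phi_t\left(X_{[t+\omega]},S_{[t]}\right),\qquad Y_t=\rho_t\left(Q_t,W_{1,t},\ldots,W_{N,t}\right).
\]
The length of $Y_t$ is a function of $Q_t$, and its mean is denoted by $\ell_t$. A scheme must meet two constraints for all $t$.
\begin{enumerate}
\item Decodability: $H\left(W_{X_t,t}|Y_t,Q_t,X_t\right)=0$.
\item Privacy: with $\cB_t:=\{i\leq t:F_i=\text{ON}\}\cup\{i:i>t\}$,
\begin{equation}
\label{eq:privacy}
I\left(X_{\cB_t};Q_{[t]}\right)=0.
\end{equation}
\end{enumerate}

\begin{definition}
A tuple $(R_t:t\in\mathbb{N})$ is achievable if some scheme has $R_t\leq L/\ell_t$ for all $t$. The optimal cost $D_t(\omega)$ is the infimum of $\ell_t/L$ over all schemes with window $\omega$.
\end{definition}

Thus $1/D_t(\omega)$ is the best rate at time $t$, and $D_t(\omega)$ is non-increasing in $\omega$.

As in \cite{Naim_2019,Ye_IT}, coding does not help. Let $\cD(q)$ be the set of sources whose messages are determined by the answer to $q$. This answer has at least $L|\cD(q)|$ bits. Decodability gives $X_t\in\cD(Q_t)$, and replacing each $Q_t$ by $\cD(Q_t)$ preserves \eqref{eq:privacy}. From now on, $Q_t$ therefore takes values in the family $\cQ$ of nonempty subsets of $\cN$, decodability means $X_t\in Q_t$, and $\ell_t/L=\E|Q_t|$.

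\section{Main results}
\label{sec:main}

We first set up some notation. Let $Z_s$ be the conditional law of $X_{>s}$ given $X_{[s]}$. It is a random probability measure with finitely many possible values, and we call it the \emph{prediction} at time $s$. Such conditional laws are also known as causal states \cite{Crutchfield_1989}. For finite $\omega$, define
\[
O_t:=X_{\cB_t\cap[t+\omega]},\qquad U_t:=\left(O_t,Z_{t+\omega}\right).
\]
So $U_t$ consists of the protected requests that the user knows and the prediction of the remaining ones. For $\omega=\infty$, let $U_t:=X_{\cB_t}$. For $\cS\subseteq\cN$, put
\begin{equation}
\label{eq:pi}
\pi_t(\cS):=\essinf\ \Pb{X_t\in\cS\mid U_t}.
\end{equation}
For finite $\omega$, this is a minimum over the values of $U_t$ that have positive probability. Finally, let
\begin{equation}
\label{eq:C}
C_t(\omega):=\min\Big\{\sum_{q\in\cQ}|q|\,\nu(q)\ :\ \sum_{q\subseteq\cS}\nu(q)\leq\pi_t(\cS)\ \text{ for all }\cS\subseteq\cN\Big\},
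\end{equation}
where $\nu$ ranges over probability distributions on $\cQ$. For $N=2$ the constraints are $\nu(\{x\})\leq\pi_t(\{x\})$, so that
\begin{equation}
\label{eq:C2}
C_t(\omega)=2-\pi_t(\{A\})-\pi_t(\{B\}).
\end{equation}

\begin{definition}
For finite $\omega$, a time $t$ is \emph{regular} if, for every value $o$ of $O_t$, the distinct predictions $z$ with $\Pb{U_t=(o,z)}>0$ are linearly independent measures. For $\omega=\infty$, every time is regular.
\end{definition}

\begin{theorem}
\label{thm:region}
For every request process, every $N$ and every $\omega\in\mathbb{N}\cup\{\infty\}$, the tuple $\left(1/C_t(\omega):t\in\mathbb{N}\right)$ is achievable, and $D_t(\omega)=C_t(\omega)$ at every regular time. In particular, if all times are regular, then $(R_t:t\in\mathbb{N})$ is achievable if and only if
\[
\frac{1}{R_t}\geq C_t(\omega)\quad\text{for all }t.
\]
\end{theorem}

The next theorem needs no regularity. For finite $\omega$, consider the finite-dimensional space
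\[
\cL_t:=\left\{\E\left[h\mid X_{[t+\omega]}\right]\ :\ h\text{ is a bounded function of }X_{\cB_t},\ \E h=0\right\}.
\]

\begin{theorem}
\label{thm:single}
For every request process, every $N$, every finite $\omega$ and every $t$,
\begin{equation}
\label{eq:dual}
D_t(\omega)=\max_{f_q\in\cL_t,\ q\in\cQ}\ \E\Big[\min_{q\ni X_t}\big(|q|+f_q\big)\Big].
\end{equation}
For $N=2$, writing $a^+=\max\{a,0\}$, this becomes
\begin{equation}
\label{eq:dual2}
D_t(\omega)=2-\sum_{x\in\{A,B\}}\ \min_{f\in\cL_t}\E\left[1_{\{X_t=x\}}(1+f)^+\right].
\end{equation}
\end{theorem}

We now turn to the window. The requests are \emph{hidden Markov with $d$ states} if there are a probability row vector $\beta$ and nonnegative $d\times d$ matrices $M_x$, $x\in\cN$, whose sum is stochastic, such that
\begin{equation}
\label{eq:hmm}
\Pb{X_0=x_0,\ldots,X_s=x_s}=\beta M_{x_0}\cdots M_{x_s}\one
\end{equation}
for all $s$ and $x_0,\ldots,x_s$. Here $\one$ is the all-ones column vector. For instance, if a chain with transition matrix $M$ emits $x$ from state $i$ with probability $e_i(x)$, then $M_x=\mathrm{diag}(e_1(x),\ldots,e_d(x))M$.

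\begin{theorem}
\label{thm:window}
Let the requests be hidden Markov with $d$ states, and let $\omega_d:=2^d-d-1$. For every $N$, every sequence of privacy modes and every $t$,
\[
D_t(\omega)=D_t(\omega_d)\quad\text{for all finite }\omega\geq\omega_d.
\]
If one of the matrices $M_x$ is invertible, then $D_t(\omega)=D_t(0)$ for all finite $\omega$.
\end{theorem}

\begin{theorem}
\label{thm:tight}
Let privacy be ON at time $0$ and OFF afterwards.
\begin{enumerate}
\item For $d\geq5$, let $m=\binom{d-3}{\lfloor (d-3)/2\rfloor}=\Theta(2^d/\sqrt d)$. For some $N$, there is a hidden Markov process with $d$ states such that $D_1(m)<D_1(m-1)$.
\item Let $N=2$. For every sufficiently large $d$, there are a time $t$ and an integer
\[
\lambda\geq 2^{\,d-O(d\log\log d/\log d)}
\]
such that, for every $\epsilon\in(0,1/2)$, some hidden Markov process with at most $d$ states satisfies
\[
D_t(\lambda)\geq2-\epsilon\qquad\text{and}\qquad D_t(\lambda+1)\leq1+\epsilon.
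\]
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:region} is proved in Sections~\ref{sec:achievable} and~\ref{sec:converse}, and the other three theorems in Sections~\ref{sec:single}--\ref{sec:tight}. We first give two examples. They show that Theorem~\ref{thm:window} fails for $\omega=\infty$, and that the region is not always a product of intervals.

\begin{example}
\label{ex:noise}
Let $\{G_t\}$ be a stationary Markov chain on $\{A,B\}$ that changes state with probability $\alpha$. Let $X_t$ be $G_t$ flipped independently with probability $\xi$, where $0<\xi<\alpha<1/2$. Without the noise, this is Example~1 of \cite{Ye_2019}.

Take $\omega=0$. Then $\Pb{X_{t+1}=A|Q_t}$ is a strictly increasing affine function of $\Pb{G_t=A|Q_t}$, so privacy forces $\Pb{G_t=A|Q_t}=1/2$. On the other hand, whenever $X_t=A$,
\[
\frac{\Pb{G_t=A|X_{[t]}}}{\Pb{G_t=B|X_{[t]}}}\geq\frac{\alpha(1-\xi)}{(1-\alpha)\xi}>1.
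\]
Hence the query $\{A\}$ is never sent, and by symmetry neither is $\{B\}$. Both matrices $M_x$ are invertible, so Theorem~\ref{thm:window} gives
\[
D_t(\omega)=2\quad\text{for all $t$ and all finite }\omega.
\]
Now let $t\geq1$ and $F_t=\text{OFF}$. Given $(G_{t-1},G_{t+1})$, the request $X_t$ is independent of $X_{\cB_t}$, and takes each value with probability at least $\alpha^2/(\alpha^2+(1-\alpha)^2)$. By Theorem~\ref{thm:region},
\[
D_t(\infty)\leq2-\frac{2\alpha^2}{\alpha^2+(1-\alpha)^2}.
\]
So arbitrarily little noise removes the whole saving found in \cite{Ye_2019} for every finite window, while an unlimited window still gives a saving.
\end{example}

\begin{example}
\label{ex:conflict}
Let $G$ be uniform on $\{A,B\}$. Given $G$, let the requests be independent and equal to $G$ with probability $2/3$. Take $\omega=0$, with privacy ON only at time $0$. Since the future determines $G$, privacy means that the queries are independent of $(X_0,G)$. Fix the value of $X_0$.

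Given $G=A$ and $G=B$, the history $X_1X_2=AA$ has probabilities $4/9$ and $1/9$, while $BA$ has probability $2/9$ in both cases. So $\{A\}$ can be sent at time $2$ only after $BA$, and likewise $\{B\}$ only after $AB$. Thus $D_2(0)=14/9$, and the only optimal rule sends a singleton exactly when $X_1\neq X_2$. The same rule applied to $X_2X_3$ gives $D_3(0)\leq14/9$.

Suppose that the optimal rule is used at time $2$. Then $Q_3=\{A\}$ is impossible after $X_1X_2X_3=BAA$ or $ABA$, because $(Q_2,Q_3)$ would identify a history that is likelier under $G=A$. If $\{A\}$ is sent with probability $g$ after $AAA$ and $g'$ after $BBA$, privacy requires $8g+2g'=g+4g'$. Hence $\Pb{Q_3=\{A\}}\leq(2/7+4)/27=10/63$. The same bound holds for $\{B\}$, so $\E|Q_3|\geq106/63>14/9$. No scheme is optimal at both times.
\end{example}

\begin{remark}
For a Markov chain of order $k$ and a finite $\omega\geq k$, the prediction $Z_{t+\omega}$ is a function of $O_t$. All times are then regular, and the Markov property gives $C_t(\omega)=C_t(k)$. For $k=1$, conditioning on $U_t$ in \eqref{eq:pi} is the same as conditioning on the last ON request and $X_{t+1}$. So \eqref{eq:C2} recovers \cite[Theorem~1]{Ye_2019}, and \eqref{eq:C} is equivalent to the linear program of \cite{Ye_TIFS}.
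\end{remark}

\begin{remark}
Theorem~\ref{thm:region} also applies to windows shorter than the memory. Consider a time-homogeneous chain of order $k$. Suppose that, for each $y\in\cN^{k-1}$, the laws of the next request after the $N$ contexts $(x,y)$, $x\in\cN$, are linearly independent, as is generically the case. For $\omega=k-1$, all times are regular and $U_t$ determines $X_t$. With any window smaller than $k$, the user must therefore download every source $x$ with $\Pb{X_t=x}>0$.
\end{remark}

\section{Proof of Theorem~\ref{thm:region}: Achievability}
\label{sec:achievable}

\subsection{ON-OFF Privacy Scheme}

We use the following weighted form of Hall's theorem \cite{Artstein_1983}. Given distributions $p$ on $\cN$ and $\nu$ on $\cQ$, there is a pair $(X,Q)$ with these marginals and with $X\in Q$ almost surely if and only if
\begin{equation}
\label{eq:hall}
\sum_{q\subseteq\cS}\nu(q)\leq p(\cS)\quad\text{for all }\cS\subseteq\cN.
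\end{equation}

Let $\nu_t$ attain the minimum in \eqref{eq:C}. For almost every value $u$ of $U_t$, condition \eqref{eq:hall} holds for $\nu_t$ and the conditional law of $X_t$ given $U_t=u$. Among the resulting joint laws, take the one of least Euclidean norm, which makes the choice measurable in $u$. Let $w_t(q|x,u)$ be the conditional probability of $q$ given $x$ under this law.

At time $t$, the user computes $U_t$ from $X_{[t+\omega]}$, and uses $S_t$ to draw $Q_t$ from $w_t(\cdot|X_t,U_t)$.

\subsection{Rate}

By construction, $X_t\in Q_t$ and
\begin{equation}
\label{eq:one-step}
\E\left[w_t(q|X_t,U_t)\mid U_t\right]=\nu_t(q).
\end{equation}
Hence $Q_t$ has law $\nu_t$, and $\E|Q_t|=C_t(\omega)$.

\subsection{Privacy}

As in \cite{Ye_2019}, we argue by induction on $t$. Let $V_t:=(U_t,X_{>t+\omega})$ for finite $\omega$, and $V_t:=U_t$ for $\omega=\infty$. The following proposition is proved at the end of this section.

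\begin{proposition}
\label{prop:predict}
The variable $V_t$ determines $X_{\cB_t}$ and $(X_{t+1},U_{t+1})$. If $Q_{[t]}$ is a function of $(X_{[t+\omega]},S_{[t]})$ and is independent of $U_t$, then it is independent of $V_t$.
\end{proposition}

It is therefore enough to show that $Q_{[t]}$ is independent of $U_t$. For $t=0$, this is \eqref{eq:one-step}. Suppose that it holds at time $t-1$. By Proposition~\ref{prop:predict}, $Q_{[t-1]}$ is independent of $(X_t,U_t)$. Thus
\begin{align*}
\Pb{Q_{[t]}=q_{[t]}\mid U_t}
&\utag{a}{=}\E\left[1_{\{Q_{[t-1]}=q_{[t-1]}\}}\,w_t(q_t|X_t,U_t)\mid U_t\right]\\
&\utag{b}{=}\Pb{Q_{[t-1]}=q_{[t-1]}}\nu_t(q_t),
\end{align*}
where (a) holds because $S_t$ is independent of the requests and the earlier queries, and (b) uses the independence just noted and \eqref{eq:one-step}. The last expression does not depend on $U_t$, which completes the induction.

\subsection{Proof of Proposition~\ref{prop:predict}}

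Note that $\cB_t=\cB_{t+1}\cup\{t+1\}$. This settles the case $\omega=\infty$, so let $\omega$ be finite.

The pair $(O_t,X_{>t+\omega})$ is $X_{\cB_t}$, which contains $X_{t+1}$ and $O_{t+1}$. The prediction $Z_{t+\omega+1}$ is obtained from $Z_{t+\omega}$ by conditioning its first coordinate to equal $X_{t+\omega+1}$ and then deleting that coordinate. This proves the first claim.

Both $Q_{[t]}$ and $U_t$ are functions of $(X_{[t+\omega]},S_{[t]})$, and the conditional law of $X_{>t+\omega}$ given this pair is $Z_{t+\omega}$. For every measurable set $\Gamma$ of sequences, we therefore have
\begin{equation}
\label{eq:key}
\Pb{Q_{[t]}=q_{[t]},\,U_t=(o,z),\,X_{>t+\omega}\in\Gamma}=\Pb{Q_{[t]}=q_{[t]},\,U_t=(o,z)}z(\Gamma).
\end{equation}
If $Q_{[t]}$ is independent of $U_t$, the right side equals $\Pb{Q_{[t]}=q_{[t]}}\Pb{U_t=(o,z),X_{>t+\omega}\in\Gamma}$. This proves the second claim.

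\section{Proof of Theorem~\ref{thm:region}: Converse}
\label{sec:converse}

Take any scheme and a regular time $t$. We first show that $Q_{[t]}$ is independent of $U_t$, by the argument behind Basu's theorem on complete sufficient statistics \cite{Basu_1955}. For $\omega=\infty$, this is \eqref{eq:privacy}. For finite $\omega$, identity \eqref{eq:key} holds for every scheme. Since $Q_{[t]}$ is independent of $(O_t,X_{>t+\omega})$, summing \eqref{eq:key} over $z$ gives
\[
\sum_z\Big[\Pb{Q_{[t]}=q_{[t]},U_t=(o,z)}-\Pb{Q_{[t]}=q_{[t]}}\Pb{U_t=(o,z)}\Big]z(\Gamma)=0
\]
for all $q_{[t]}$, $o$ and $\Gamma$. By regularity, every bracket vanishes, as claimed.

Let $\nu$ be the law of $Q_t$. Since $Q_t\subseteq\cS$ implies $X_t\in\cS$, almost surely
\[
\sum_{q\subseteq\cS}\nu(q)=\Pb{Q_t\subseteq\cS\mid U_t}\leq\Pb{X_t\in\cS\mid U_t}.
\]
So $\nu$ is feasible in \eqref{eq:C}, and $\E|Q_t|\geq C_t(\omega)$.

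\section{Proof of Theorem~\ref{thm:single}}
\label{sec:single}

Call a conditional distribution $w(q|x_{[t+\omega]})$ \emph{admissible} if it vanishes whenever $x_t\notin q$, and if the query drawn from it is independent of $X_{\cB_t}$. Every scheme induces an admissible $w$ at time $t$, where we assign the query $\cN$ to histories of probability zero.

Conversely, given an admissible $w$, the user can apply it at time $t$ and send $\cN$ at all other times. This scheme is private, because $\cB_s\subseteq\cB_t$ for $s\geq t$. Hence
\begin{equation}
\label{eq:primal}
D_t(\omega)=\min_{w\text{ admissible}}\ \sum_q|q|\,\E\left[w(q|X_{[t+\omega]})\right].
\end{equation}

The independence requirement says that $\E[w(q|X_{[t+\omega]})h]=0$ for every $q$ and every bounded function $h$ of $X_{\cB_t}$ with mean zero. Conditioning on $X_{[t+\omega]}$ turns this into
\begin{equation}
\label{eq:orth}
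\E\left[w(q|X_{[t+\omega]})\,f\right]=0\quad\text{for all }q\in\cQ,\ f\in\cL_t.
\end{equation}
This is the usual linear description of perfect privacy \cite{Calmon_2015,Rassouli_2021}. So \eqref{eq:primal} is a finite, feasible and bounded linear program. Strong duality, applied to the constraints \eqref{eq:orth}, gives
\[
D_t(\omega)=\max_{f_q\in\cL_t}\ \min_w\ \E\Big[\sum_qw(q|X_{[t+\omega]})\big(|q|+f_q\big)\Big],
\]
where $w$ now only has to vanish for $x_t\notin q$. Minimizing separately for each history gives \eqref{eq:dual}.

For $N=2$, the constraint \eqref{eq:orth} for $q=\{A,B\}$ follows from the other two, because $\sum_qw(q|\cdot)=1$ and $\E f=0$. We may thus take $f_{\{A,B\}}=0$. On the event $X_t=x$, the minimum in \eqref{eq:dual} is then $2-(1-f_{\{x\}})^+$. Since $\cL_t=-\cL_t$, this gives \eqref{eq:dual2}.

\section{Proof of Theorem~\ref{thm:window}}
\label{sec:window}

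The idea is that a user with a short window can make up the contents of a long one. The invented requests must preserve every linear feature of the past that could still be detected after the true ones.

\subsection{Shortening the Window}

For a word $y=y_1\cdots y_n$ over $\cN$, let $M_y=M_{y_1}\cdots M_{y_n}$, the empty word giving the identity. Define
\[
E:=\mathrm{span}\{M_z\one: z\text{ is a word}\},\qquad E_y:=M_yE.
\]
Every $M_x$ maps $E$ into itself, so $E_{yz}\subseteq E_y$.

\begin{proposition}
\label{prop:words}
For every word $y$ of length $\omega_d$ and every finite $\omega\geq\omega_d$, there is a word $\sigma(y)$ of length $\omega$ such that $E_y\subseteq E_{\sigma(y)}$.
\end{proposition}

We first derive the theorem from this proposition. Write a history as $(x,y)$, where $x\in\cN^{t+1}$ is the value of $X_{[t]}$ and $y$ is the content of the window. Let $a$ be a value of the ON requests up to time $t$, and write $x\sim a$ if $x$ agrees with it. For a conditional distribution $w$ and a distribution $\nu$ on $\cQ$, define the row vectors
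\[
v(q,a,y):=\sum_{x\sim a}\big(w(q|x,y)-\nu(q)\big)\beta M_x.
\]
Let $K$ be the event that the ON requests up to time $t$ equal $a$ and that $X_{>t}$ begins with $yz$. By \eqref{eq:hmm},
\[
\Pb{Q_t=q,\,K}-\nu(q)\Pb{K}=v(q,a,y)M_yM_z\one.
\]
These cylinder events determine a law of $X_{\cB_t}$. Therefore $Q_t$ has law $\nu$ and is independent of $X_{\cB_t}$ if and only if
\begin{equation}
\label{eq:annihilate}
v(q,a,y)\text{ annihilates }E_y\quad\text{for all }q,a,y.
\end{equation}

Now let $w$ attain \eqref{eq:primal} for a finite window $\omega\geq\omega_d$, and let $\nu$ be the law of its query. For the window $\omega_d$, define
\[
w'(q|x,y):=w(q|x,\sigma(y)).
\]
This vanishes for $x_t\notin q$. Its vector $v'(q,a,y)$ equals $v(q,a,\sigma(y))$, which annihilates $E_{\sigma(y)}$ and hence $E_y$. By \eqref{eq:annihilate}, $w'$ is admissible and its query has the same law $\nu$. Thus $D_t(\omega_d)\leq D_t(\omega)$, and the reverse inequality holds by monotonicity.

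If $M_b$ is invertible for some source $b$, then $E_{b\cdots b}=E$. The same argument then reduces any finite window $\omega$ to the window $0$, with $\sigma$ sending the empty word to $\omega$ copies of $b$.

\subsection{Proof of Proposition~\ref{prop:words}}

Exterior powers are a known tool for following the rank of long matrix products \cite{Oregon_2017,Bumpus_2019}. A stabilizing chain of subspaces like the one below is used in \cite{Beal_2026} to bound the Markov order of a hidden Markov measure.

Call $\dim E_p$ the \emph{rank} of a word $p$. Call $p$ \emph{stable} if, for every $n$, some word $z$ of length $n$ satisfies $E_{pz}=E_p$.

Words of rank $0$ are clearly stable. If $p$ has rank $1$, then $M_p$ is nonzero and nonnegative, so
\[
\sum_{|z|=n}M_pM_z\one=M_p\one\neq0.
\]
Hence $E_{pz}\neq\{0\}$ for some $z$ of length $n$, and $p$ is stable.

Next, let $p$ have rank $r\geq2$. We claim that, if $p$ is not stable, then every word $z$ of length $\binom dr$ gives $pz$ a rank less than $r$. To see this, consider the subspaces
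\[
J_n:=\sum_{|z|=n}\Lambda^rE_z\ \subseteq\ \Lambda^rE.
\]
Since $E_{zx}\subseteq E_z$ and $E_{xz}=M_xE_z$, we have
\[
J_{n+1}\subseteq J_n\qquad\text{and}\qquad J_{n+1}=\sum_{x\in\cN}(\Lambda^rM_x)J_n.
\]
So the sequence decreases, and it is constant once two consecutive terms agree. As $\dim J_0\leq\binom dr$, the space $J_{\binom dr}$ is contained in every $J_n$.

The word $pz$ has rank $r$ exactly when $\Lambda^rE_{pz}=(\Lambda^rM_p)\Lambda^rE_z$ is nonzero. Hence some $z$ of length $n$ preserves the rank of $p$ exactly when $\Lambda^rM_p$ does not vanish on $J_n$. If this holds for $n=\binom dr$, it holds for all $n$, and $p$ is stable. This proves the claim.

Now start from the empty prefix of $y$. While the current prefix is not stable, it has some rank $r\geq2$, and we append the next $\binom dr$ letters of $y$. Each such step lowers the rank, so the number of letters needed never exceeds
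\[
\sum_{r=2}^d\binom dr=\omega_d.
\]
We thus reach a stable prefix $p$ of $y$. Choose $z$ of length $\omega-|p|$ with $E_{pz}=E_p$, and put $\sigma(y)=pz$. Then $E_y\subseteq E_p=E_{\sigma(y)}$.

\section{Proof of Theorem~\ref{thm:tight}}
\label{sec:tight}

Both processes are generated by deterministic automata with a fixed initial state. Each state emits a random request, and this request determines the next state. Such a process has the form \eqref{eq:hmm}. Let $G_s$ be the state after $X_s$ is emitted. Then $G_s$ is a function of $X_{[s]}$, and $Z_s$ is a function of $G_s$.

Each automaton has an absorbing state $\bot$ and a distinguished set $T$ of other states. A word is \emph{safe} if it sends no state of $T$ to $\bot$. We arrange that safe words can be very long, but not arbitrarily long. Forcing an automaton through exponentially many subsets of its states is a standard way to obtain lower bounds on word lengths; see \cite{Ryzhikov_2024} for exponential bounds in the related problem of matrix mortality.

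\subsection{Many Sources}

Let $n=d-3$ and $r=\lfloor n/2\rfloor$. List the $r$-subsets of $\{1,\ldots,n\}$ as $T_1,\ldots,T_m$, with $T:=T_1=\{1,\ldots,r\}$, and take $N=m+n$. The states are $1,\ldots,n$, the state $\bot$, and two initial states.

The first initial state emits a fixed request $X_0$ and moves to the second. The second emits $X_1$ uniformly from $\{1,\ldots,r+1\}$. It moves to state $X_1$ if $X_1\leq r$, and to $\bot$ otherwise. A request $i<m$ maps $T_i$ bijectively onto $T_{i+1}$, and sends the rest of $\{1,\ldots,n\}$ to $\bot$. A request $i\geq m$ sends all of $\{1,\ldots,n\}$ to $\bot$. Since $T_j\subseteq T_i$ only for $j=i$, the safe words are exactly the prefixes of $(1,2,\ldots,m-1)$.

Give the states $1,\ldots,n,\bot$ strictly positive and linearly independent emission distributions, which is possible as $N\geq n+1$. Their predictions are then linearly independent. So time $1$ is regular for every finite $\omega$, and $U_1$ is equivalent to the pair formed by the content of the window and $G_{1+\omega}$.

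Let $\omega=m-1$. The safe word of this length sends the $r+1$ possible values of $G_1$ to distinct states. So for each $x\leq r+1$, some value of $U_1$ forces $X_1=x$, and $\pi_1(\cN\setminus\{x\})=0$. Every feasible $\nu$ in \eqref{eq:C} is thus supported on sets containing $\{1,\ldots,r+1\}$. By Theorem~\ref{thm:region}, $D_1(m-1)\geq r+1$.

Let $\omega=m$. No word of this length is safe, so every value of $U_1$ is compatible with some $G_1\in T$. Hence $\gamma:=\pi_1(\{1,\ldots,r\})>0$. The distribution with mass $\gamma$ on $\{1,\ldots,r\}$ and mass $1-\gamma$ on $\{1,\ldots,r+1\}$ is feasible in \eqref{eq:C}. So $D_1(m)\leq r+1-\gamma$, which proves part 1).

\subsection{Two Sources: A Counter}

Let $b\geq4$ be even, let $k\geq2$, and from now on put $m=\binom{b}{b/2}-1$. Label the $(b/2)$-subsets of $\{1,\ldots,b\}$ as $P_a$, where $a$ is either a digit in $\{0,\ldots,m-1\}$ or a marker $\#$. For such an $a$ and a carry $c\in\{0,1\}$, define
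\[
\psi(a,c):=
\begin{cases}
\big((a+c)\bmod m,\ \lfloor(a+c)/m\rfloor\big), & a\neq\#,\\
(\#,1), & (a,c)=(\#,0),
\end{cases}
\]
and leave $\psi(\#,1)$ undefined.

A \emph{configuration} $(v_1,\ldots,v_k;a;c)$ consists of a queue of $k$ symbols, a head symbol and a carry. If $\psi(a,c)=(a',c')$, its successor is $(a',v_1,\ldots,v_{k-1};v_k;c')$. Start from $(0,\ldots,0;\#;0)$. Each round of $k+1$ steps returns the marker to the head and adds one to the base-$m$ number $v_1\cdots v_k$. The round ends with carry $1$ only on overflow. So the run halts after exactly $(k+1)m^k$ steps.

Number the $2m+1$ pairs in the domain of $\psi$ as $(a_j,c_j)$, $0\leq j\leq2m$. Write $\psi(a_j,c_j)=(a'_j,c'_j)$, and fix bijections $g_j:P_{a_j}\to P_{a'_j}$. The \emph{counter states} are the queue states $(p,i)$, the head states $[j,i]$ and the carry states $\langle j,c\rangle$, where $1\leq p\leq k$, $1\leq i\leq b$, $0\leq j\leq2m$ and $c\in\{0,1\}$. Table~\ref{table:counter} gives their transitions.

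\begin{table}[ht]
\centering
\begin{tabular}{c|l|l}
State & Request $A$ & Request $B$\\
\midrule
$(p,i)$ & $(p,i)$ & $(p+1,i)$ if $p<k$, otherwise $[0,i]$\\
{$[j,i]$} & $[j+1,i]$ if $j<2m$, otherwise $\bot$ & $(1,g_j(i))$ if $i\in P_{a_j}$, otherwise $\bot$\\
$\langle j,c\rangle$ & $\langle j+1,c\rangle$ if $j<2m$, otherwise $\bot$ & $\langle0,c'_j\rangle$ if $c=c_j$, otherwise $\bot$
\end{tabular}
\caption{Transitions of the counter states.}
\label{table:counter}
\end{table}

Encode the configuration $(v_1,\ldots,v_k;a;c)$ by the set of states
\[
\{(p,i):1\leq p\leq k,\ i\in P_{v_p}\}\ \cup\ \{[0,i]:i\in P_a\}\ \cup\ \{\langle0,c\rangle\},
\]
and let $T$ encode the starting configuration.

For $j\leq2m$, the word $A^jB$ keeps such a set away from $\bot$ if and only if $P_a\subseteq P_{a_j}$ and $c=c_j$. The subsets have equal size, so this means $(a,c)=(a_j,c_j)$. In that case the image of the set encodes the successor configuration. The word $A^{2m+1}$ sends the carry state to $\bot$.

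A safe word therefore spells an initial part of the run, one block $A^jB$ per step, followed by at most $2m$ letters $A$. The word spelling the whole run is safe. So the largest length $\lambda$ of a safe word is finite, and
\begin{equation}
\label{eq:lambda}
\lambda\geq m^k.
\end{equation}

\subsection{Two Sources: The Request Process}

We add a few states that lead into $T\cup\{\bot\}$ at a prescribed time. Put
\[
h=\lceil\log_2(b/2+2)\rceil,\qquad t=k+h+1,\qquad \eta=2^{-t-1}\epsilon,\qquad\delta=\eta^{\lambda+2}.
\]
Every counter state emits $A$ with probability $\eta$, and $\bot$ emits $A$ with probability $1/2$. The new states are an initial state, a path $s_0,\ldots,s_{k-1}$, and two complete binary trees of depth $h$.
\begin{itemize}
\item The initial state emits $X_0=B$ and moves to $s_0$.
\item State $s_p$ emits a uniform request. On $A$ it moves to the root of the first tree. On $B$ it moves to $s_{p+1}$, where $s_k$ denotes the root of the second tree.
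\item Each leaf of the first tree emits $B$ and moves to a state $(1,i)$ with $i\in P_0$. Every such state is used.
\item One special leaf of the second tree emits $A$ and moves to $\bot$. Each other leaf of that tree emits $B$ and moves to a head state or the carry state of $T$. Every such state is used.
\item Each inner node of a tree emits a uniform request and moves to the corresponding child, except that the parent of the special leaf chooses that leaf with probability $\delta$.
\end{itemize}

The process leaves the second tree only at time $t$. It leaves the first tree at one of the times $t-k+1,\ldots,t$, and then makes at most $k-1$ moves along the queue by time $t$. Hence $G_t\in T\cup\{\bot\}$.

Each state of $T$ is reached at time $t$ along a path on which each of $X_1,\ldots,X_t$ has conditional probability at least $1/2$. For $(p,i)$, take the path that enters $(1,i)$ at time $t-p+1$ and then emits only $B$. Also, if $G_t\in T$ and $X_t=A$, then $X_t$ was emitted by a counter state. Therefore
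\begin{equation}
\label{eq:load}
\Pb{G_t=g}\geq2^{-t}\ \ (g\in T),\qquad\Pb{X_t=A,\,G_t\in T}\leq\eta,\qquad0<\Pb{G_t=\bot}\leq\delta.
\end{equation}
Moreover, $G_t=\bot$ implies $X_t=A$.

The number of states is $k(b+1)+O(b2^b)$, and does not depend on $\epsilon$. Given a large $d$, take $b=2\lfloor\frac14\log_2d\rfloor$, and take the largest $k$ that gives at most $d$ states. Then $k(b+1)\geq d-O(\sqrt d\log d)$. Since $m+1\geq2^b/(b+1)$, we have $\log_2m\geq b-O(\log b)$. By \eqref{eq:lambda},
\[
\log_2\lambda\geq k\log_2m\geq d-O\left(\frac{d\log\log d}{\log d}\right).
\]

\subsection{Two Sources: Rate}

\emph{Window $\lambda$.} Take any scheme. Let $y$ be a safe word of length $\lambda$, and let $K$ be the event that $X_{>t}$ begins with $y$. By \eqref{eq:load}, $\Pb{K,G_t=\bot}>0$. On $K$, the state $G_{t+\lambda}$ is $\bot$ if $G_t=\bot$, and is a counter state otherwise.

Let $q$ be a query with $\Pb{Q_t=q}>0$. By privacy, $\Pb{K,Q_t=q}>0$. Since $Q_t$ is a function of $X_{[t+\lambda]}$ and the local randomness,
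\[
\Pb{X_{t+\lambda+1}=A\mid K,Q_t=q}=\eta+\left(\tfrac12-\eta\right)\Pb{G_t=\bot\mid K,Q_t=q}.
\]
By privacy again, the left side equals $\Pb{X_{t+\lambda+1}=A\mid K}$, which exceeds $\eta$. So $q$ is sometimes sent when $G_t=\bot$, and decodability gives $A\in q$. As this holds for every query, both messages are downloaded whenever $X_t=B$. By \eqref{eq:load},
\[
D_t(\lambda)\geq2-\Pb{X_t=A}\geq2-\eta-\delta\geq2-\epsilon.
\]

\emph{Window $\lambda+1$.} Fix a word $y$ of length $\lambda+1$ and a state $g'$. Let $K$ now be the event that $X_{>t}$ begins with $y$ and $G_{t+\lambda+1}=g'$, and suppose that $\Pb{K}>0$. Then $y$ sends some state of $T$ to $g'$. For $g'\neq\bot$ this holds because $\bot$ is absorbing, and for $g'=\bot$ it holds because $y$ is not safe.

The counter states and $\bot$ emit each request with probability at least $\eta$. By \eqref{eq:load}, $\Pb{K}\geq2^{-t}\eta^{\lambda+1}$. Given $G_t$, the event $K$ is independent of $X_t$, so
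\begin{align*}
\Pb{X_t=A\mid K}
&\leq\max_{g\in T}\Pb{X_t=A\mid G_t=g}+\Pb{G_t=\bot\mid K}\\
&\leq2^t\eta+\frac{\delta}{2^{-t}\eta^{\lambda+1}}=\epsilon.
\end{align*}
The variable $U_t$ is a function of $(y,g')$, so $\pi_t(\{B\})\geq1-\epsilon$. Theorem~\ref{thm:region} and \eqref{eq:C2} give $D_t(\lambda+1)\leq1+\epsilon$, which proves part 2).

\section{Conclusion and discussion}

We extended the rate characterization of \cite{Ye_2019} beyond Markov requests. We found the best rate at each time for every process and window, and the whole achievable region when all times are regular. For hidden Markov requests with $d$ states, no finite window gives a better rate at any time than a window of size $2^d-d-1$, and the base $2$ is optimal even for two sources.

Three questions remain. Without regularity the rates at different times can conflict, as in Example~\ref{ex:conflict}, and we have not described their tradeoff. A factor $O(\sqrt d)$ separates Theorem~\ref{thm:window} from part 1) of Theorem~\ref{thm:tight}. Finally, the processes in Theorem~\ref{thm:tight} are not stationary and are built to need a long window at one particular time. We do not know how large a window is needed for the long-run average cost of a stationary process.

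\end{document}
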